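# When Does Random Contraction Find Planted Co-Clusters? Thresholds for Distorted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatano, Fukunaga, Maehara, and Kawarabayashi co-cluster a tensor by contracting random hyperedges, cancelling some samples to keep the clusters balanced. They observed that a few thousand iterations suffice in practice. We study this observation in dense planted models with $n$ vertices, fixed order $m$, a fixed number $k$ of equal classes, and a fixed ratio $r>1$ between the mean entries inside and across classes.

Their cancellation rule, run until $o(n)$ parts remain, needs $\exp(\Omega(n/\log n))$ iterations to beat random guessing. Stronger rules can succeed in a number of iterations independent of $n$. For symmetric tensors, we determine the exact threshold $r^*$ between constantly and exponentially many iterations, among rules that treat all uncontracted vertices alike and start $o(n)$ parts. It is infinite for matrices, equals $4k-3$ for order three, and is asymptotic to $e(k-1)m$. When the entries equal their means, every cancellation rule that does not read the tensor needs $r=\Omega_k(m)$ to gain a fixed advantage on symmetric tensors in subexponentially many iterations, as $m$ grows. For tensors with separate modes, a rule that distinguishes the modes approaches accuracy $r/(r+k-1)$ in constantly many iterations, for every $r>1$.

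## 1 Introduction

Co-clustering groups the indices of a tensor so that most of its weight lies in a few diagonal blocks. If entries are regarded as hyperedges, this is the search for a balanced partition with a light cut. Hatano et al. (2017) proposed to find one by random contraction. Their *distorted sampling heuristic* cancels a sampled hyperedge with a probability determined by the sizes of the parts it meets.

Their analysis covers undistorted sampling and nearly minimum cuts. Their experiments use planted co-clusters whose cut carries 5% of the weight. As the number $n$ of vertices grows, such a cut becomes $\Omega(n)$ times heavier than a minimum cut, and the known guarantees for contraction become exponentially small. They nevertheless report that 1000 to 10000 iterations are enough, and that their method does particularly well at higher orders.

This raises a basic question. Can cancelling samples make the number of iterations independent of $n$ when a constant fraction of the weight is noise? The difficulty is that contractions are irreversible. A constant fraction of them are wrong, and every misplaced vertex attracts further vertices of its own class.

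We answer this question in dense planted models. The *contrast* $r$ is the ratio of the mean weight inside a class to the mean weight across classes. Our contributions are as follows.

1. Undistorted contraction and the heuristic of Hatano et al. fail at every fixed contrast, if they are run until $o(n)$ parts remain (Theorem 1).
2. For symmetric tensors, a simple rule succeeds with constant probability above an explicit contrast $r^*(m,k)$ (Theorem 2). For $m=3$ and $k=2$, it tolerates any noise fraction below $3/8$. For fixed $k$, the tolerated fraction tends to one exponentially fast in $m$.
3. Below $r^*$, exponentially many iterations are needed by every rule that treats uncontracted vertices alike and starts few parts (Theorem 3). For symmetric matrices this holds at every contrast.
4. For symmetric tensors whose entries equal their means, we bound the accuracy of all rules, without these two restrictions (Theorem 4). For fixed $k$, the contrast needed for any fixed accuracy in $(1/k,1)$ is $\Theta(m)$ as $m$ grows.
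5. For tensors with separate modes, which is the setting of their synthetic experiments, a rule that distinguishes the modes succeeds with constant probability at every contrast (Theorem 5).

These results concern the power of contraction. The instances themselves are easy for spectral methods, and we do not improve the recovery thresholds of unrestricted algorithms. Our statements are asymptotic in $n$, so they do not contradict experiments on a few hundred vertices.

Section 2 reviews earlier work, and Section 3 defines the models. Section 4 treats mild distortion, Section 5 proves the sharp threshold, Section 6 treats arbitrary rules, and Section 7 treats separate modes.

## 2 Related work

Karger and Stein (1996) analyzed random contraction for minimum $k$-way cuts. Gupta et al. (2022) obtained the optimal exponent for graphs, and Cong and Xu (2026) sharpened the resulting count of nearly minimum cuts. Kogan and Krauthgamer (2015) treated hypergraphs of bounded rank. Chandrasekaran, Xu, and Yu (2018) handled arbitrary rank by distorting the sampling according to hyperedge size; see also Fox, Panigrahi, and Zhang (2019) and Chandrasekaran, Chekuri, and Zhu (2026). These guarantees concern minimum or nearly minimum cuts.

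The closest negative result we know is by Jenner, Fita Sanmartín, and Hamprecht (2021). They show that broad classes of contraction algorithms cannot efficiently find exact $s$-$t$ cuts or normalized cuts in worst-case graphs. We study approximate recovery on planted instances, where the answer depends on the order. Size-dependent merging without planted classes is studied in the theory of Achlioptas processes (Riordan and Warnke 2012).

Planted partitions can be recovered by greedy growth (Condon and Karp 2001), spectral methods (Ghoshdastidar and Dukkipati 2017), and tensor power iteration (Wang et al. 2023). These methods aggregate many entries before placing a vertex, whereas a contraction acts on one.

Our positive results use the classical principle that a nonlinear urn stays near a stable fixed point with positive probability (Hill, Lane, and Sudderth 1980; Pemantle 2007). Benson, Gleich, and Lim (2017) connected such reinforced processes with tensor eigenvectors. We prove the version we need, in which several urns deplete a common pool.

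## 3 Preliminary

Fix integers $m,k\ge2$ and reals $B\ge r>1$. The vertex set $V$ has size $n$, which tends to infinity subject to the evident divisibility conditions. Implicit constants may depend on all fixed parameters, but not on $n$.

**Planted models.** In the *symmetric model*, $V$ is split uniformly at random into equal hidden classes $V_1,\dots,V_k$, and every $m$-subset of $V$ is a hyperedge. In the *partite model*, $V$ consists of $m$ known modes of equal size. Each mode is split evenly at random among the classes, and a hyperedge has one vertex in each mode.

Given the classes, the weights $w(e)\in[0,B]$ are independent. Their mean is $r$ if $e$ lies inside one class, and $1$ otherwise. After scaling, this includes dense random 0/1 tensors. We call the weights *exact* if they equal their means. The fraction of weight in the planted cut, or *noise fraction*, tends to
$$\frac{k^{m-1}-1}{k^{m-1}-1+r}.$$

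**Rules.** A run maintains a partition of $V$ into *parts*, initially singletons. The remaining singletons form the *pool*, and the other parts are *nontrivial*. Contracting a hyperedge merges all parts that it meets. The *type* of a hyperedge $e$ is the list of numbers $|e\cap C|$ over the current parts $C$. This is what remains visible of $e$ in the contracted hypergraph.

Before each contraction, a *rule* chooses acceptance probabilities $a(e)\in[0,1]$. They depend on $e$ only through its type, and they vanish if $e$ lies inside one part. The choice may depend arbitrarily on the earlier contractions and on private randomness. The rule does not read the classes, the weights, or the cancelled samples.

Hyperedges are then sampled in proportion to $w$ until one is accepted, and that one is contracted. At any time the rule may stop and group the parts into $k$ co-clusters. It must stop if no hyperedge of positive weight is acceptable.

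A *seed* is a contracted hyperedge consisting of $m$ singletons. A rule is *anonymous* if its acceptance probabilities are invariant under permutations of the pool, and it puts all leftover singletons into one co-cluster.

**Accuracy.** The *accuracy* of an output is the fraction of correctly placed vertices under the best matching of co-clusters to classes. Random guessing has accuracy $1/k+o(1)$.

Probabilities in the theorems refer to one run, or *iteration*, on a fixed instance. "Almost every instance" excludes a set of instances of probability $e^{-\Omega(n)}$. The *composition* of a set $C$ is the vector $(|C\cap V_c|/|C|)_{c\in[k]}$. We write $\bar u=(1/k,\dots,1/k)$ and $x_+=\max\{x,0\}$. Norms are Euclidean.

## 4 Mild distortion fails

Call a rule *mild* if, for a constant $c_0>0$, it accepts each hyperedge not contained in one part with probability at least $c_0/\log_2(2s)$. Here $s$ is the size of the smallest part that the hyperedge meets.

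Undistorted contraction is mild. So is the heuristic of Hatano et al., when their expression is taken as the cancellation probability. Indeed, its acceptance probability is the average of $1/\log(|C|+\max\{1,|C|-n/k\})$ over at most $m$ parts, and the argument of each logarithm is at most $2|C|$.

**Theorem 1.** *In either model, for every $c_0>0$ and $\varepsilon\in(0,1/2)$ there is $\delta>0$ with the following property. Suppose a mild rule continues until at most $\delta n$ parts remain. On almost every instance, its accuracy exceeds $1/k+\varepsilon$ with probability at most $\exp(-\Omega(n/\log n))$.*

*Proof.* Call a part *giant* if it has more than $(1-\varepsilon)n$ vertices. Once a giant exists, the accuracy is at most $1/k+\varepsilon$, however the parts are grouped.

If there is no giant, some union $S$ of parts has size between $\varepsilon n/2$ and $(1-\varepsilon/2)n$. Put $\sigma=|S|/n$. The fraction of hyperedges not cut by $S$ is at most $\sigma^m+(1-\sigma)^m$; in the partite model this follows from the AM–GM inequality. There are $\Theta(n^m)$ hyperedges. By Hoeffding's inequality and a union bound over $S$, on almost every instance each such $S$ cuts at least a constant fraction $c_1$ of the weight. Moreover, the hyperedges at any vertex carry an $O(1/n)$ fraction of the weight.

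The potential $\sum_C\sqrt{|C|}$ starts at $n$. A contraction whose smallest part has size $s$ lowers it by at least
$$(2-\sqrt2)\sqrt s\ \ge\ \tfrac14\log_2(2s).$$
Give each accepted sample the credit $\frac14\log_2(2s)$, and each cancelled sample no credit. The total credit is at most $n$.

While the run continues without a giant, every sample has conditional expected credit at least $c_0c_1/4$. Each credit is at most $\log_2(2n)$. By the multiplicative Chernoff bound for adapted sequences, this situation lasts for $T=\lceil 8n/(c_0c_1)\rceil$ samples with probability $\exp(-\Omega(n/\log n))$.

Finally, the expected number of vertices in none of the first $T$ samples is at least $n(1-O(1/n))^T\ge2\delta n$ for a constant $\delta>0$. By the bounded differences inequality, it exceeds $\delta n$ with probability $1-e^{-\Omega(n)}$. In that event the rule has not yet stopped. □

## 5 A sharp threshold for symmetric tensors

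Throughout this section we use the symmetric model. For $x\in[1/k,1]$, put $y=(1-x)/(k-1)$ and define
$$H_j(x)=\sum_{i=1}^{j-1}x^iy^{j-i},\qquad r^*=1+\frac1{\max_x H_{m-1}(x)}.$$

For $m=2$ the sum is empty and $r^*=\infty$. For $m=3$ we have $H_2=xy$ and $r^*=4k-3$.

For fixed $k$ and growing $m$, we have $r^*\sim e(k-1)m$. To see this, note that $H_{m-1}\le mx^{m-1}$ is negligible for $x\le1-m^{-1/2}$. For larger $x$ it equals $(1+o(1))x^{m-2}y$, and $x^{m-2}y$ is maximized at $x=1-1/(m-1)$.

When $r>r^*$, let
$$x^*=\sup\{x:(r-1)H_{m-1}(x)>1\}\in(1/k,1).$$

### Algorithm

Our rule accepts a hyperedge only when all but one of its vertices already lie in the part being grown. For $m\ge3$, this favors the majority class of that part more than proportionally, which can offset earlier errors.

> **Algorithm 1** Contraction with maximum overlap
>
> **Input:** a weighted $m$-uniform hypergraph, an integer $k$, and $\varepsilon>0$
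> **Output:** a $k$-partition
>
> 1. Contract $k$ seeds, obtaining parts $C_1,\dots,C_k$.
> 2. **while** the parts $C_i$ have fewer than $\lfloor(1-\varepsilon)n/k\rfloor$ vertices **do**
> 3. &emsp;**for** $i=1,\dots,k$: sample until a hyperedge consists of one singleton and $m-1$ vertices of $C_i$, and contract it.
> 4. Add the pool to $C_1$ and output $C_1,\dots,C_k$.

This rule is anonymous and uses $k$ seeds.

### Effect of one contraction

For compositions $p,u$ and $1\le j\le m-1$, define
$$T_j(p,u)_c=\frac{u_c+(r-1)p_c^ju_c^{m-j}}{1+(r-1)\sum_a p_a^ju_a^{m-j}}.$$
This map is smooth, since its denominator is at least one.

**Lemma 1.** *Fix $\varepsilon>0$. On almost every instance, the following holds for all $1\le j\le m-1$ and all disjoint sets $C,P$ with $s=|C|\ge m$ and $|P|\ge\varepsilon n$. Let $p,u$ be their compositions. Draw $e$ in proportion to $w$ among the hyperedges with $j$ vertices in $C$ and $m-j$ in $P$, assuming their total weight is positive. The expected composition of $e\cap P$ is $T_j(p,u)+O(s^{-1/2})$.*

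*Proof.* There are $\binom sj\binom{|P|}{m-j}\ge s\varepsilon n$ such hyperedges. Consider the averages over them of $w(e)$ and of $w(e)|e\cap P\cap V_c|/(m-j)$. Their expectations are the denominator and the numerator of $T_j(p,u)_c$, up to an error $O(1/s)$ from sampling without replacement.

By Hoeffding's inequality, either average deviates by more than $Ks^{-1/2}$ with probability at most $2\exp(-2K^2\varepsilon n/B^2)$. For a large constant $K$, this permits a union bound over the at most $3^n$ pairs $(C,P)$ and all $j,c$. Taking the ratio proves the claim for large $s$. For bounded $s$ it is trivial. □

**Lemma 2.**

*(a) If $r<r^*$, there is $\theta\in(0,1)$ such that $T_j(p,\bar u)_c-1/k\le\theta\,(p_c-1/k)_+$ for all $j,p,c$.*

*(b) If $r>r^*$, let $p^i$ have $i$-th coordinate $x^*$ and all other coordinates $y^*=(1-x^*)/(k-1)$. There are $\theta\in(0,1)$ and $L,\delta_0>0$ such that, whenever $\|p-p^i\|\le\delta_0$,*
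$$\|T_{m-1}(p,u)-p^i\|\le\theta\|p-p^i\|+L\|u-\bar u\|.$$

*Proof.* With $\rho=(r-1)k^{j-m}$, we have
$$T_j(p,\bar u)_c=\frac{1/k+\rho p_c^j}{1+\rho\sum_ap_a^j}.$$
Let $F_j(x)$ be the first coordinate of this vector at $p=(x,y,\dots,y)$, and let $Z\in[1,r]$ be its denominator. Using $x^jy-xy^j=(x-y)H_j(x)$ and $(k-1)(x-y)=kx-1$, we obtain
$$F_j(x)-x=\Big(x-\frac1k\Big)\frac{k\rho H_j(x)-1}{Z}.\tag{1}$$

(a) If $p_c\le1/k$, then $p_c^j\le k^{-j}\le\frac1k\sum_ap_a^j$, so $T_j(p,\bar u)_c\le1/k$. If $p_c=x>1/k$, convexity gives $T_j(p,\bar u)_c\le F_j(x)$. Since $H_{j+1}\ge xH_j\ge H_j/k$, we have $k\rho H_j\le(r-1)H_{m-1}$. By (1), we may take
$$\theta=1-\frac{1-(r-1)\max_xH_{m-1}(x)}{r}.$$

(b) Put $j=m-1\ge2$, so that $k\rho=r-1$. By (1), $p^i$ is a fixed point of $T_j(\cdot,\bar u)$.

We first show that $x^*$ is a simple root of $(r-1)H_j-1$. Substitute $x=(1+z)/(k+z)$ with $z\ge0$, and multiply by $(k+z)^j$. This gives the polynomial
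$$(r-1)\sum_{l=1}^{j-1}(1+z)^l-(k+z)^j.$$
Its coefficient of $z^l$ has the sign of $(r-1)\gamma_l-k^j$, where $\gamma_0=j-1$ and $\gamma_l=k^l(j-l)/(l+1)$ for $1\le l\le j$.

We have $\gamma_1\ge\gamma_0$. For $1\le l<j$ and $d=j-l$,
$$\frac{\gamma_{l+1}}{\gamma_l}=k\cdot\frac{d-1}{d}\cdot\frac{l+1}{l+2}.$$
For $k\ge3$, this is below one only when $d=1$. For $k=2$, it is below one exactly when $d\le2$ or $(l,d)=(1,3)$. Hence $(\gamma_l)$ is unimodal, and the coefficients change sign at most twice.

By Descartes' rule of signs, there are at most two positive roots, counted with multiplicity. The polynomial changes from positive to negative at the root corresponding to $x^*$, so this root is simple. Since $F_j$ is increasing, (1) gives $0\le F_j'(x^*)<1$.

Now consider the derivative of $T_j(\cdot,\bar u)$ at $p^i$, acting on vectors whose coordinates sum to zero. The direction $p^i-\bar u$ has eigenvalue $F_j'(x^*)$. Its orthogonal complement consists of the vectors with $i$-th coordinate zero. On it, the derivative is multiplication by $\rho j(y^*)^{j-1}/Z$.

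Both $y^*$ and $x^*$ solve $1/k+\rho t^j=Zt$. The left side is strictly convex, so its slope at the smaller root $y^*$ is less than $Z$. The derivative therefore has operator norm below one, and (b) follows by smoothness. □

The fixed points of $T_{m-1}(\cdot,\bar u)$ are the normalized nonnegative eigenvectors of the $k\times\dots\times k$ tensor of mean weights. Thus $r^*$ is the contrast at which this tensor acquires a nonuniform nonnegative eigenvector. For matrices, the Perron–Frobenius theorem forbids one.

### Success probability above the threshold

The next lemma accounts for the depletion of the pool. There are $N$ items, with $N/k$ in each class. Each of $k$ urns starts with $s_0$ of them, and the rest form the pool. The urns then take one item each in turn. We are given target compositions $p^1,\dots,p^k$ whose average is $\bar u$.

**Lemma 3.** *For $\theta\in[0,1)$ and $L,\varepsilon>0$ there is $K=K(k,\theta,L,\varepsilon)$ with the following property. Let $0<\zeta\le\delta_0/K$, let $s_0$ be sufficiently large in terms of $k$ and $\zeta$, and let $N$ be sufficiently large. Assume that:*

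- *each urn starts within distance $\zeta$ of its target;*
- *whenever urn $i$ moves with composition $p$ satisfying $\|p-p^i\|\le\delta_0$, and the pool has composition $u$ and at least $\varepsilon N$ items, the conditional law of the class taken is within $\theta\|p-p^i\|+L\|u-\bar u\|+\zeta$ of $p^i$.*

*Then, with probability at least $1/2$, every urn stays within $K\zeta$ of its target up to size $\lfloor(1-\varepsilon)N/k\rfloor$.*

*Proof.* For each item taken by urn $i$, subtract the conditional law of its class from its class indicator vector. Let $M_i(s)$ be the sum of these differences when the urn has size $s$. Azuma's inequality, applied to each coordinate, gives
$$\Pr[\|M_i(s)\|>\zeta s]\le2k\exp(-\zeta^2s/(2k)).$$
For large $s_0$, with probability at least $1/2$ none of these events occurs for any $i$ and $s\ge s_0$. Assume this.

Let $d(t)$ be the largest distance of an urn from its target at size $t$. Because the targets average to $\bar u$, during the next round
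$$\|u-\bar u\|\le\frac{kt\,d(t)+k}{\varepsilon N}.$$
Put $L'=Lk/\varepsilon$, and take $N\ge L'/\zeta$. As long as the earlier distances are at most $\delta_0$,
$$s\,d(s)\le3\zeta s+\sum_{t=s_0}^{s-1}\Big(\theta+\frac{L't}{N}\Big)d(t).$$

Set $A=6/(1-\theta)$ and $\Lambda=2L'/(1-\theta)$. We claim that $d(s)\le A\zeta e^{\Lambda s/N}$. Since $\sum_{t<s}e^{\Lambda t/N}\le(N/\Lambda)e^{\Lambda s/N}$, induction gives
$$d(s)\le3\zeta+\frac{1+\theta}{2}A\zeta e^{\Lambda s/N}\le A\zeta e^{\Lambda s/N}.$$
With $K=Ae^\Lambda$, all these distances are at most $K\zeta\le\delta_0$, as the induction requires. □

**Theorem 2.** *In the symmetric model, let $r>r^*$ and $\varepsilon\in(0,1)$. On almost every instance, Algorithm 1 has accuracy at least $x^*-2\varepsilon$ with probability bounded below by a positive constant independent of $n$.*

*Proof.* Take $\theta,L,\delta_0$ and the targets from Lemma 2(b), and take $K$ from Lemma 3. Choose $\zeta$ with $K\zeta\le\min\{\delta_0,\varepsilon/2\}$. Choose $s_0$ large enough for Lemma 3, and so that the error in Lemma 1 has norm at most $\zeta$ for $s\ge s_0$.

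On almost every instance,
$$\sum_{v\in V_c\setminus S}w(S\cup\{v\})\ge\frac n{2k}\tag{2}$$
for every $(m-1)$-set $S$ and class $c$, by Hoeffding's inequality and a union bound. Hence, while the parts have at most $s_0$ vertices, the next singleton has any prescribed class with probability at least $1/(3kB)$.

If $s_0$ is large, then for any seeds some sequence of classes brings each $C_i$ within $\zeta$ of $p^i$ at size $s_0$. This sequence occurs with probability at least $(3kB)^{-ks_0}$.

From then on, Lemmas 1 and 2(b) verify the assumptions of Lemma 3 with $N=n$. With conditional probability at least $1/2$, the accuracy is at least $(1-\varepsilon)x^*-\varepsilon/2-o(1)$. □

If entries can be looked up, an iteration takes $O(n)$ expected time. Propose a uniformly random hyperedge of the required form, and accept it with probability $w(e)/B$. The average weight of the proposals is bounded below, by (2) for small parts and by the proof of Lemma 1 for large parts.

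### Failure below the threshold

**Theorem 3.** *In the symmetric model, let $r<r^*$. For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For every anonymous rule using at most $\delta n$ seeds, on almost every instance the accuracy exceeds $1/k+3\varepsilon$ with probability $e^{-\Omega(n)}$.*

*Proof.* Fix an instance satisfying Lemma 1. Follow the run until it stops or the pool has fewer than $\varepsilon n$ vertices. The constants in $O(\cdot)$ below do not depend on $\delta$.

Take $\theta$ from Lemma 2(a) and an integer $q\ge\max\{3,2/(1-\theta)\}$. For each nontrivial part $C$, let $X_{C,c}=|C\cap V_c|-|C|/k$. Define
$$\psi(X,s)=\frac{X_+^q}{s^{q-1}},\qquad \Psi=\sum_{C,c}\psi(X_{C,c},|C|),\qquad Y=\sum_{C,c}(X_{C,c})_+.$$

Hölder's inequality gives $Y\le kn(\Psi/n)^{1/q}$. The excess of class $c$ in the pool is $-\sum_CX_{C,c}$, and $\sum_{C,c}|X_{C,c}|=2Y$. Therefore the pool composition $u$ satisfies
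$$b:=\|u-\bar u\|\le\frac{2Y}{\varepsilon n},\qquad b^q=O(\Psi/n).\tag{3}$$

Call a contraction *ordinary* if it meets exactly one nontrivial part. Every other contraction creates a seed or reduces the number of nontrivial parts, so there are at most $2\delta n$ of them. The function $\psi$ is convex and homogeneous of degree one, hence subadditive. Each of these contractions therefore raises $\Psi$ by at most $m$.

Now condition on the next contraction being ordinary, with $j$ vertices in a part $C$ of size $s$ and $h=m-j$ singletons. By anonymity, its law is that of Lemma 1. Fix $c$, write $X=X_{C,c}$, and put $z=X_+/s$. Lemmas 1 and 2(a) give
$$\mathbb E[\Delta X]\le h\theta z+O(b+s^{-1/2}).$$
On the region $|X|\le s$, the second derivatives of $\psi$ are $O(1/s)$. Hence
$$\Delta\psi=qz^{q-1}\Delta X-(q-1)hz^q+O(1/s).$$
Since $q(1-\theta)\ge2$, Young's inequality and (3) yield
$$\mathbb E[\Delta\psi]\le-hz^q+O(b)z^{q-1}+O(s^{-1/2})\le O(\Psi/n+s^{-1/2}).$$

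Charge each ordinary contraction to the oldest seed in its part. The sizes charged to one seed strictly increase. Thus $t$ such contractions contribute at most $2\sqrt t$ to the sum of $s^{-1/2}$. By Cauchy–Schwarz, the sum over all ordinary contractions is at most $2\sqrt\delta\,n$.

An ordinary contraction changes $\Psi$ by $O(1)$. By Azuma's inequality, with probability $1-e^{-\Omega(n)}$ the accumulated deviation of these changes from their conditional means never exceeds $\sqrt\delta\,n$. In that event, after any number $t\le n$ of contractions,
$$\Psi_t\le O(\sqrt\delta\,n)+O(1/n)\sum_{t'<t}\Psi_{t'}.$$
Gronwall's inequality gives $\Psi_t=O(\sqrt\delta\,n)$. For small $\delta$, this implies $Y\le\varepsilon n$ throughout.

Consider the time at which we stop following the run. A nontrivial part $C$ contributes at most $|C|/k+\sum_c(X_{C,c})_+$ correctly placed vertices to the final output. If the pool $P$ has fewer than $\varepsilon n$ vertices, it contributes at most $\varepsilon n$. Otherwise the rule has stopped and puts $P$ into one co-cluster, which contributes at most $|P|/k+2Y$. The total is at most $n/k+3\varepsilon n$. □

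## 6 A lower bound for arbitrary rules

A general rule has more options. It can create linearly many seeds. It can also expose selected singletons to a part and learn about their classes from which ones are absorbed. We show that, for large order, these options improve the required contrast by at most a factor depending on $k$ and the target accuracy.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. In the symmetric model with exact weights, for every rule and on almost every instance, the accuracy exceeds*
$$\frac1k+\frac{C_0kr}{m}+\sqrt{\frac{\ln k}{m}}$$
*with probability $e^{-\Omega(n)}$.*

For comparison, if $m\ge3$ and $r=3km$, evaluating $H_{m-1}$ at $1-1/(m-1)$ shows that $r>r^*$ and $x^*\ge1-1/(m-1)$. Theorems 2 and 4 therefore give the $\Theta(m)$ bound stated in the introduction.

### Revealing classes on demand

We may assume $r\le m/320$, since otherwise the theorem is trivial for large $C_0$. We may also let the vertices choose their classes independently and uniformly, because conditioning on equal class sizes costs a factor at most $(n+1)^k$. Finally, by Markov's inequality, it suffices to bound the probability over the classes and the run together.

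We simulate the run by *trials*. Put $\kappa=1/(1+k(r-1))$. A trial draws $e$ in proportion to $a(e)$, and then proceeds as follows.

- With probability $\kappa$, it is a *background trial*. It reveals the classes of all vertices of $e$ and contracts $e$.
- For each $c\in[k]$, with probability $\kappa(r-1)$ it is a *class-$c$ trial*. If a previously revealed vertex of $e$ lies outside $V_c$, nothing happens. Otherwise the hidden vertices of $e$ are revealed one by one, until one outside $V_c$ is found. If none is found, $e$ is contracted.

A trial contracts $e$ with probability proportional to $a(e)w(e)$, so the simulation is exact. Hidden vertices are singletons. Conditionally on the simulation so far, their classes are independent and uniform.

Let $R$ and $Q$ count the vertices revealed in class trials and in background trials, respectively. We will show that $R$ is small. A class trial that uses many revealed vertices is likely to reveal more only if their parts are nearly pure. The accompanying background trials use up this purity.

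To measure purity, put $\mu=m/4\ge80$ and $\tau=2\mu(0.95)^{\mu-1}$. For a nonempty set $C$, define
$$\phi_c(C)=|C|\left(\frac{|C\cap V_c|}{|C|}\right)^{\mu}.$$
By convexity, $\phi_c$ is subadditive on disjoint sets. Let $\Phi_c$ be its sum over all parts whose vertices have been revealed.

**Lemma 4.** *Condition on the past and on the type of the hyperedge $e$ in a trial. Suppose $e$ has $h\ge1$ hidden vertices. Let $\pi_c$ be the probability that all its revealed vertices lie in $V_c$. In a background trial, the change in $\Phi_c$ is at most a random variable $\Delta_c$ with $|\Delta_c|\le m^2$ and*
$$\mathbb E[\Delta_c]\le\begin{cases}h\tau-\mu\pi_c/20,&h\le m/2,\\ h\tau,&h>m/2.\end{cases}$$

*Proof.* If $h>m/2$, let $\Delta_c$ be the value of $\phi_c$ on the set of the $h$ hidden vertices. Subadditivity shows that this bounds the change. Hoeffding's inequality gives
$$\mathbb E[\Delta_c]\le h\big(0.9^\mu+e^{-0.32h}\big)\le h\tau.$$

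Suppose $h\le m/2$. We first merge the revealed parts met by $e$, and then add the hidden vertices one at a time.

Let $j_C=|e\cap C|$ for these revealed parts, so that $J=\sum_Cj_C\ge2\mu$. Let $p_C$ be the fraction of class $c$ in $C$, and let $p$ be that fraction in their union. Given its type, $e$ is uniform, so $\pi_c\le\prod_Cp_C^{j_C}$. The first merge lowers $\Phi_c$ by
$$D=\sum_C|C|\big(p_C^\mu-p^\mu-\mu p^{\mu-1}(p_C-p)\big).$$
By convexity of $t^{\mu/2}$, each bracket is at least
$$\big(p_C^{\mu/2}-p^{\mu/2}\big)^2\ge\big(p_C^\mu/2-p^\mu\big)_+.$$
The AM–GM inequality gives $\frac1J\sum_Cj_Cp_C^\mu\ge\pi_c^{\mu/J}\ge\pi_c$. Since $|C|\ge j_C$, it follows that
$$\min\{D,\mu\}\ge\mu\,(\pi_c/2-p^\mu)_+.\tag{4}$$

Next add a hidden vertex to a set of size $s\ge2\mu$ in which class $c$ has fraction $t$. This changes $\phi_c$ by at most $\mu$ in absolute value. We claim that the expected change is at most
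$$\tau-\mu t^\mu/10.\tag{5}$$

If $t\ge0.9$, then $\mu/(ts)\le5/9$, and so $(1+1/(ts))^\mu-1\le1.5\mu/s$. The ratio of the expected new value to the old value $st^\mu$ is
$$\frac{1+\frac1k\big((1+1/(ts))^\mu-1\big)}{(1+1/s)^{\mu-1}}\le\frac{1+0.75\mu/s}{1+(\mu-1)/s}\le1-\frac{\mu}{10s}.$$
If $t<0.9$, the increase is at most $\mu\big(\frac{ts+1}{s+1}\big)^{\mu-1}\le\tau/2$, while $\mu t^\mu/10\le\tau/2$. This proves (5).

Let $\Delta_c$ be $-\min\{D,\mu\}$ plus the changes caused by the $h$ additions. Apply (5) with $t=p$ to the first addition, and bound the expectation of each later one by $\tau$. Together with (4), this gives
$$\mathbb E[\Delta_c]\le h\tau-\mu(\pi_c/2-p^\mu)_+-\mu p^\mu/10\le h\tau-\mu\pi_c/20.\qquad\square$$

**Lemma 5.** *Let $A=8kr/m+k\tau$. With probability $1-e^{-\Omega(n)}$, the run ends with $R\le(A+1/m)n$.*

*Proof.* Maintain a number $G$, initially zero. In a class trial, add the number of newly revealed vertices. In a background trial with hidden vertices, add $\sum_c\Delta_c$.

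A newly revealed singleton contributes one to $\sum_c\Phi_c$, and merging revealed parts cannot increase this sum. Hence $G\ge\sum_c\Phi_c\ge0$ at all times.

Condition on a type with $h\ge1$ hidden vertices. A class-$c$ trial reveals at most $2\pi_c$ vertices in expectation. Thus class trials contribute at most $4\kappa(r-1)\sum_c\pi_c$ to the expected change in $R+G$.

If $h\le m/2$, the negative term in Lemma 4 cancels this contribution, because $4(r-1)\le\mu/20$. If $h>m/2$, the contribution is at most $4\kappa kr\le\kappa h\cdot8kr/m$. In both cases,
$$\mathbb E[\Delta(R+G)]\le\kappa hA=A\,\mathbb E[\Delta Q].$$
If $h=0$, none of $R,G,Q$ changes. So $R+G-AQ$ is a supermartingale with bounded increments.

Every background trial reduces the number of parts. With probability $1-e^{-\Omega(n)}$, the run therefore has at most $2n/\kappa$ trials. Azuma's inequality gives $R+G-AQ\le n/m$ at the end, with probability $1-e^{-\Omega(n)}$. Now use $G\ge0$ and $Q\le n$. □

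### Bounding the accuracy

*Proof of Theorem 4.* Seeds are disjoint, so there are at most $n/m$ of them. Number them in order of creation. Assign each vertex revealed in a background trial to the oldest seed in the part produced by that trial. This assignment is determined before the class of the vertex is revealed. The vertex and its seed end in the same co-cluster.

Fix a map $\sigma$ from seed numbers to classes. Each of these $Q$ vertices has the class given by $\sigma$ to its seed with conditional probability $1/k$. By the Azuma–Hoeffding inequality, the number that do exceeds $Q/k+tn$ with probability at most $e^{-2t^2n}$.

Take $t=\sqrt{(\ln k)/m}$. A union bound over the at most $k^{n/m}$ maps leaves a failure probability of $k^{-n/m}$. The output, together with any matching of co-clusters to classes, defines one such map.

The $n-Q-R$ vertices still hidden at the end have classes independent of the output. With probability $1-e^{-\Omega(n)}$, at most $(n-Q-R)/k+n/m$ of them are correct, under each of the $k!$ matchings.

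Count all $R$ remaining vertices as correct. By Lemma 5, the accuracy is at most $1/k+t+A+2/m$. Since $m\tau$ is bounded by an absolute constant, the theorem follows. □

## 7 Tensors with separate modes

In the symmetric model, a misplaced vertex affects the later choices of its part. With separate modes this feedback can be removed. A part that absorbs only vertices of mode $l$ selects them through its vertices in the other modes, and those do not change.

> **Algorithm 2** Contraction one mode at a time
>
> **Input:** an order-$m$ tensor, integers $k,s_0$, and $\varepsilon>0$
> **Output:** a $k$-partition
>
> To *extend* a part in mode $l$ means to sample until a hyperedge consists of a singleton of mode $l$ and $m-1$ vertices of that part, and to contract it.
>
> 1. Contract $mk$ seeds, obtaining parts $C_{l,i}$ for $l\in[m]$ and $i\in[k]$.
> 2. Extend each part until it has $s_0$ vertices in every mode.
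> 3. Put $N=n/m-(m-1)ks_0$.
> 4. **for** $l=1,\dots,m$: extend $C_{l,1},\dots,C_{l,k}$ in turn in mode $l$, until each has $\lfloor(1-\varepsilon)N/k\rfloor$ vertices of that mode.
> 5. Output $U_i=\bigcup_lC_{l,i}$ for $i\in[k]$, adding the pool to $U_1$.

**Theorem 5.** *In the partite model, for every $m,k\ge2$, $r>1$, and $\varepsilon\in(0,1)$, there is a constant $s_0$ with the following property. On almost every instance, Algorithm 2 has accuracy at least*
$$\frac r{r+k-1}-2\varepsilon$$
*with probability bounded below by a positive constant independent of $n$.*

*Proof.* Define
$$S_i(u)_c=\frac{u_c\big(1+(r-1)\mathbf 1[c=i]\big)}{1+(r-1)u_i},\qquad p^i=S_i(\bar u).$$
The targets $p^i$ average to $\bar u$, and $p^i_i=r/(r+k-1)$. Let $L$ be a Lipschitz constant of the maps $S_i$. Take $K$ from Lemma 3 with $\theta=0$, and put $\delta_0=1$ and $\zeta=\varepsilon/(2K)$.

On almost every instance, each class carries a constant fraction of the total weight. Inequality (2) also holds within each mode, with $n/m$ in place of $n$. Thus, for large constant $s_0$, the following event has probability bounded below after Step 2:

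- all vertices of $C_{l,i}$ outside mode $l$ have class $i$, for every $l,i$;
- its vertices in mode $l$ have composition within $\zeta$ of $p^i$.

Condition on this event and fix a mode $l$. The parts $C_{l',i}$ with $l'\ne l$ hold equally many mode-$l$ vertices of each class. The other $N$ vertices of this mode are therefore split evenly among the classes.

During Step 4, an extension of $C_{l,i}$ has at least $s_0\varepsilon N$ candidate hyperedges. A candidate has mean weight $r$ if its singleton has class $i$, and mean weight one otherwise. The Hoeffding and union bounds in Lemma 1 apply, with constants independent of $s_0$ once $n$ is large. They show that the class absorbed has law $S_i(u)+O(s_0^{-1/2})$, where $u$ is the composition of the mode-$l$ pool.

For large $s_0$, Lemma 3 therefore applies to each mode in turn. With conditional probability at least $2^{-m}$, all final compositions are within $\varepsilon/2$ of their targets. The accuracy is then at least $(1-\varepsilon)r/(r+k-1)-\varepsilon/2-o(1)$. □

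At 5% noise, $r=19(k^{m-1}-1)$. For $m=k=3$, Theorem 5 thus approaches accuracy $152/154$. At any fixed noise fraction, the limiting error $(k-1)/(r+k-1)$ decreases exponentially with the order.

## 8 Conclusion

On dense planted tensors, distorted sampling can make the number of contraction iterations independent of the dimension, but a logarithmic penalty on part sizes is too weak to do so. In the symmetric model, anonymous rules with few seeds have a sharp threshold, located where the tensor of mean weights acquires a nonuniform nonnegative eigenvector. With exact weights and fixed $k$, the linear growth of this threshold in the order holds for all rules. With separate modes, the threshold disappears.

We have not determined the exact threshold for unrestricted rules at a fixed order. In particular, Theorem 3 does not exclude every rule for symmetric matrices. Our constant success probabilities are not optimized and may be very small. Sparse tensors, in which large overlaps are rare, also remain open.
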